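\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\bH{\mathbf H}
\def\calL{\mathcal L}
\def\one{\mathbf 1}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Feedthrough operators of positive systems]{Regularity and feedthrough operators of positive well-posed linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how much of the output equation $y=\Gamma z+Du$ of an $L^p$-well-posed linear system, $1<p<\infty$, is forced by positivity. We fix a Banach lattice $Y$ as output space and let the state and input lattices vary. All positive systems are regular if and only if $Y$ has order continuous norm. All of them admit positive $\Gamma$ and $D$ if and only if $Y$ is Dedekind $\sigma$-complete. If $Y$ contains no copy of $\ell^\infty$ and its norm is not order continuous, then some positive system admits no bounded $\Gamma$ and $D$ at all, that is, it is not compatible. For $Y=C(K)$ with $K$ compact metric, this can happen with a separable input space exactly when all derived sets of $K$ of finite order are nonempty. In particular, there is an incompatible positive system with state space $\ell^2$, input space $\ell^1$ and output space $C[0,1]$. As an illustration, we show that a boundary controlled heat equation observed in the uniform norm is positive and well-posed, but not regular.
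\end{abstract}
\maketitle

\section{Introduction}
A linear time-invariant system with state $z$, input $u$ and output $y$ is usually written as
\begin{subequations}
\begin{align}
\dot z(t)&=A_{-1}z(t)+Bu(t),\qquad z(0)=x,\label{eq:state}\\
y(t)&=\Gamma z(t)+Du(t).\label{eq:out}
\end{align}
\end{subequations}
Every $L^p$-well-posed system in the sense of Salamon and Weiss satisfies \eqref{eq:state}. Equation \eqref{eq:out} is more delicate, because the observation operator $C$ is given only on $D(A)$, and even smooth trajectories may leave this space. The system is called \emph{compatible} if $C$ has a bounded extension $\Gamma$ for which \eqref{eq:out} makes sense \cite[Section 5.1]{Staf}. It is called \emph{regular} if its transfer function has a strong limit at $+\infty$ \cite{WR}. Regular systems are compatible, and this limit is a canonical choice of $D$.

El Gantouh \cite{EG} studied positive systems on Banach lattices, starting from \eqref{eq:state}--\eqref{eq:out} with positive $\Gamma$ and $D$. He proved that weak and strong regularity coincide for such systems \cite[Theorem 4.1]{EG}, and deduced that they are always regular when $p=1$ \cite[Corollary 4.1]{EG}. We ask how far these results extend, and whether every positive well-posed system has the form assumed there. For each $p\in(1,\infty)$ we obtain three answers:
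\begin{itemize}
\item[(1)] Regularity is automatic exactly when the output lattice $Y$ has order continuous norm.
\item[(2)] The existence of positive $\Gamma$ and $D$ is automatic exactly when $Y$ is Dedekind $\sigma$-complete.
\item[(3)] A positive system need not be compatible, even if all three spaces are separable.
\end{itemize}
Here ``automatic'' means valid for all positive $L^p$-well-posed systems with output space $Y$. We comment on each point.

(1) This is Theorem \ref{T:reg}. It shows that \cite[Corollary 4.1]{EG} fails for every $p\in(1,\infty)$, already for scalar inputs and within the class considered in \cite{EG}. The equivalence of weak and strong regularity extends to differences of positive systems only when $Y$ has order continuous norm (Corollary \ref{C:diff}).

(2) This is Theorem \ref{T:pos}. In a Dedekind $\sigma$-complete lattice, the order limit of the transfer function serves as feedthrough operator even when there is no weak limit. Thus the setting of \cite{EG} covers all positive systems with outputs in $L^\infty(0,1)$, but not all those with outputs in $C[0,1]$.

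(3) If $Y$ contains no copy of $\ell^\infty$, for instance if $Y$ is separable, there is a dichotomy: either all positive systems with output space $Y$ are regular, or one of them is not compatible (Theorem \ref{T:dich}). That example has a nonseparable input space, and in general this cannot be avoided. Our main construction, Theorem \ref{T:sep}, settles the separable case for $Y=C(K)$ with $K$ compact metric. An incompatible positive system with separable input space exists if and only if $K^{(r)}\neq\emptyset$ for all $r\in\N$.

The counterexamples in these four theorems all have state space $\ell^2$, a self-adjoint generator with compact resolvent, and zero-class admissible control and observation operators. So none of these additional assumptions improves the results.

Let us describe the related literature. Staffans and Weiss \cite{SW} proved that well-posed systems on Hilbert spaces are compatible, and further sufficient conditions are given in \cite[Section 5.1]{Staf}. We know of no earlier example of a well-posed system, positive or not, that fails to be compatible. Non-regular systems are classical \cite{WR}, but the usual examples have oscillating transfer functions such as $\cos\log\mu$. Positivity excludes these, since it makes the transfer function monotone. This monotonicity was observed in \cite{EG}, and the sufficiency part of (1) follows from it at once. Later work on positive systems treats automatic admissibility \cite{AGPS}, and proves perturbation theorems in which an extension of $C$ is part of the data \cite{BE} or weak regularity is a hypothesis \cite{EZZ,EM}. Our obstructions in (3) come from the extension theory of operators. The condition on $K$ is the one in Amir's work on projections onto $C(K)$ \cite{Amir}, and the last step of Theorem \ref{T:sep} adapts the nested-set argument for the Aharoni--Lindenstrauss example \cite{AL}. The new task is to produce such an obstruction inside a system that is both positive and $L^p$-well-posed.

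The rest of this introduction fixes the terminology. Section \ref{S2} reduces compatibility to an extension problem and proves the sufficient conditions. Section \ref{S3} constructs a class of diagonal systems. These are used in Section \ref{S4} for general output lattices and in Section \ref{S5} for separable input spaces. Section \ref{S6} treats the heat equation.

\medskip
\textbf{Notations and preliminaries.} All spaces are real, $\N=\{1,2,\dots\}$, and $p'$ is the exponent conjugate to $p$. An \emph{$L^p$-well-posed system} $\Sigma$ on $(X,U,Y)$ consists of a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$ and bounded operators
\begin{gather*}
\Phi_\tau:L^p([0,\tau];U)\to X,\qquad \Psi_\tau:X\to L^p([0,\tau];Y),\\
\F_\tau:L^p([0,\tau];U)\to L^p([0,\tau];Y)
\end{gather*}
that satisfy the usual identities of causality and time invariance \cite[Chapter 2]{Staf}. The state is $z(\tau)=T(\tau)x+\Phi_\tau u$, and the output on $[0,\tau]$ is $y=\Psi_\tau x+\F_\tau u$. We call $\Sigma$ \emph{positive} if $X,U,Y$ are Banach lattices and all these operators are positive. This is the internal positivity of \cite{EG}.

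We recall some facts from \cite[Chapter 4]{Staf}. Let $A$ be the generator, $X_1$ its domain with the graph norm, and $X_{-1}$ the extrapolation space. The system has a control operator $B\in\calL(U,X_{-1})$, an observation operator $C\in\calL(X_1,Y)$ and a transfer function $\bH$, which is bounded near $+\infty$. The parameters $\lambda,\mu$ are always real and larger than both $0$ and the growth bound of the semigroup. With $B_\mu:=R(\mu,A_{-1})B$, the Laplace transforms satisfy
\[
\hat z(\mu)=R(\mu,A)x+B_\mu\hat u(\mu),\qquad \hat y(\mu)=CR(\mu,A)x+\bH(\mu)\hat u(\mu),
\]
and
\begin{equation}\label{eq:H}
\bH(\mu)-\bH(\lambda)=C(B_\mu-B_\lambda)=(\lambda-\mu)CR(\lambda,A)B_\mu .
\end{equation}
Hence, for a positive system, $B_\mu$ and $CR(\mu,A)$ are positive and
\begin{equation}\label{eq:mono}
0\le\bH(\lambda)\le\bH(\mu),\qquad \lambda\ge\mu.
\end{equation}
The system is \emph{regular} (\emph{weakly regular}) if $\bH(\mu)v$ converges in norm (weakly) as $\mu\to\infty$ for every $v\in U$. The operators $B$ and $C$ are \emph{zero-class admissible} if $\|\Phi_\tau\|$ and $\|\Psi_\tau\|$ tend to $0$ as $\tau\to0$.

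For a compact space $K$, we put $K^{(0)}=K$ and let $K^{(r+1)}$ be the set of accumulation points of $K^{(r)}$. We use the following classical results.
\begin{itemize}
\item[(F1)] A Banach lattice $Y$ has order continuous norm if and only if every order bounded disjoint sequence in $Y_+$ tends to $0$ in norm. In this case every decreasing sequence in $Y_+$ converges in norm \cite[Theorem 2.4.2]{MN}.
\item[(F2)] The ideal $Y_e$ generated by a nonzero $e\in Y_+$ is lattice isomorphic to $C(\Omega)$ for a compact Hausdorff space $\Omega$, with $e$ corresponding to $\one$. The lattice $C(\Omega)$ is Dedekind $\sigma$-complete if and only if the closure of $\{g>0\}$ is open for every $g\in C(\Omega)_+$ \cite[Section 2.1]{MN}.
\item[(F3)] If $L\in\calL(\ell^\infty,Y)$ is an isomorphism on $c_0$, then $Y$ contains an isomorphic copy of $\ell^\infty$ \cite{Ros}.
\item[(F4)] A bounded operator from a subspace of a separable Banach space into $c_0$ has a bounded extension to the whole space \cite{Sob}. If $K$ is compact metric and $K^{(r)}=\emptyset$ for some $r\in\N$, then $C(K)$ is finite-dimensional or isomorphic to $c_0$ \cite{BP}.
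\end{itemize}

\section{Feedthrough operators of positive systems}\label{S2}
Let $\Sigma$ be an $L^p$-well-posed system on $(X,U,Y)$. We consider the space
\[
Z:=X_1+B_\mu U,\qquad \|z\|_Z:=\inf\{\|x\|_{X_1}+\|v\|:\ z=x+B_\mu v\}.
\]
Up to an equivalent norm, it does not depend on $\mu$.

\begin{definition}
A \emph{representation} of $\Sigma$ is a pair $(\Gamma,D)\in\calL(Z,Y)\times\calL(U,Y)$ such that $\Gamma|_{X_1}=C$ and $\bH(\mu)=\Gamma B_\mu+D$. It is \emph{positive} if $D\ge0$ and $\Gamma z\ge0$ for all $z\in Z\cap X_+$. We call $\Sigma$ \emph{compatible} if it has a representation.
\end{definition}

By \eqref{eq:H}, the operator $\bH(\mu)-\Gamma B_\mu$ is independent of $\mu$ for every extension $\Gamma$ of $C$. So $\Sigma$ is compatible if and only if $C$ extends boundedly to $Z$. This is the notion of \cite[Section 5.1]{Staf}. Indeed, a Banach space that embeds continuously in $X$ and contains $X_1$ and $B_\mu U$ contains $Z$ continuously, by the closed graph theorem.

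The following lemma identifies the possible feedthrough operators.

\begin{lemma}\label{L:ext}
Let $U_0:=\{v\in U: Bv\in X\}$. The limit $D_0v:=\lim_{\mu\to\infty}\bH(\mu)v$ exists for $v\in U_0$. An operator $D\in\calL(U,Y)$ belongs to a representation $(\Gamma,D)$ if and only if it extends $D_0$. In this case, for $z=x+B_\mu v$ with $x\in X_1$ and $v\in U$,
\begin{equation}\label{eq:Gamma}
\Gamma z=\lim_{\lambda\to\infty}\big[\lambda CR(\lambda,A)z+(\bH(\lambda)-D)v\big].
\end{equation}
\end{lemma}
\begin{proof}
For $v\in U_0$ we have $B_\lambda v=R(\lambda,A)Bv\to0$ in $X_1$. By \eqref{eq:H}, the limit $D_0v$ exists and equals $\bH(\mu)v-CB_\mu v$. Hence $Dv=D_0v$ for every representation.

Conversely, let $D$ extend $D_0$ and put
\[
\Gamma(x+B_\mu v):=Cx+\bH(\mu)v-Dv.
\]
If $x+B_\mu v=0$, then $v\in U_0$ and the right-hand side is $D_0v-Dv=0$. So $\Gamma$ is well defined. It is bounded on $Z$, and $(\Gamma,D)$ is a representation.

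Finally, $\lambda CR(\lambda,A)x\to Cx$ for $x\in X_1$, and
\[
\lambda CR(\lambda,A)B_\mu v=\frac{\lambda}{\lambda-\mu}\big(\bH(\mu)-\bH(\lambda)\big)v.
\]
Since $\bH$ is bounded near $+\infty$, this gives \eqref{eq:Gamma}.
\end{proof}

In particular, regular systems are compatible. We now collect the sufficient conditions whose sharpness is proved later.

\begin{proposition}\label{P:suff}
Let $\Sigma$ be a positive $L^p$-well-posed system on $(X,U,Y)$.
\begin{itemize}
\item[(i)] If $Y$ has order continuous norm, then $\Sigma$ is regular.
\item[(ii)] If $Y$ is Dedekind $\sigma$-complete, then $\Sigma$ has a positive representation with $Dv=\inf_\mu\bH(\mu)v$ for $v\in U_+$.
\item[(iii)] If $U$ is separable and $Y=C(K)$, where $K$ is compact metric and $K^{(r)}=\emptyset$ for some $r\in\N$, then $\Sigma$ is compatible.
\end{itemize}
\end{proposition}
\begin{proof}
Assertion (i) follows from \eqref{eq:mono} and (F1). Assertion (iii) follows from Lemma \ref{L:ext} and (F4), because $D_0$ is bounded for the norm of $U$.

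For (ii), the infimum exists, since by \eqref{eq:mono} it may be taken over large integers. It is additive and positively homogeneous on $U_+$, so it defines a positive operator $D\le\bH(\mu)$. For $v\in U$ and $\lambda\ge n$ we have
\[
|(\bH(\lambda)-D)v|\le w_n:=(\bH(n)-D)|v|,\qquad \inf_n w_n=0.
\]
If $v\in U_0$, letting $\lambda\to\infty$ gives $|D_0v-Dv|\le w_n$ for all large $n$. Thus $D$ extends $D_0$ and belongs to a representation $(\Gamma,D)$. If $z=x+B_\mu v\ge0$, then \eqref{eq:Gamma} gives $\Gamma z\ge-w_n$ for all large $n$. Hence $\Gamma z\ge0$.
\end{proof}

\begin{remark}
The closed-loop theorem \cite[Theorem 4.2]{EG} assumes both order continuity of the norm of $Y$ and regularity. By (i), the second assumption follows from the first.
\end{remark}

\begin{remark}\label{R:p1}
There are no counterexamples for $p=1$, where regularity holds even without positivity. Here is the short argument. Let $f$ be the response to the constant input $v$. By time invariance,
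\[
\int_0^1\|f(t+h)-f(t)\|\,dt\le h\|\F_2\|\|v\|,\qquad 0<h<1.
\]
So the means $t\mapsto h^{-1}\int_t^{t+h}f$ have uniformly bounded variation on $[0,1]$, and $f$ has bounded variation on its Lebesgue points in $(0,1)$. Therefore $f$ has an essential limit at $0$, and $\bH(\mu)v=\mu\hat f(\mu)$ converges to it.
\end{remark}

\section{A class of diagonal positive systems}\label{S3}
From now on $1<p<\infty$.

\begin{definition}
A \emph{diagonal system} is a positive $L^p$-well-posed system with state space $\ell^2$ and generator $A=\operatorname{diag}(-2^j)_{j\in\N}$, whose control and observation operators are zero-class admissible.
\end{definition}

For $j\in\mathbb Z$, let $\E_j$ be the operator that averages a function on $\R$ over the dyadic intervals of length $2^{-j}$. Let $U,Y$ be Banach lattices and let $P\in\calL(U,Y)$ be positive. For $n\in\N$, let $\xi_n\in U'_+$ and $y_n\in Y_+$ have norm at most one, and put $S_nv:=\xi_n(v)y_n$. We make two assumptions.
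\begin{itemize}
\item[{\bf(H1)}] $S_1+\dots+S_m\le P$ for all $m$.
\item[{\bf(H2)}] There is $M>0$ such that, for all $m$, all integers $j_1<\dots<j_m$ and all $0\le u\in L^p(\R;U)$,
\[
\Big\|\sum_{n=1}^m \big(\E_{j_n}\xi_n(u)\big)y_n\Big\|_{L^p(\R;Y)}\le M\|u\|_{L^p(\R;U)}.
\]
\end{itemize}

\begin{remark}\label{R:Doob}
If $y_1+\dots+y_m\le e$ for some $e\in Y_+$ and all $m$, then (H2) holds. Indeed, the sum is dominated by $(\sup_j\E_j\|u(\cdot)\|)\,e$, and Doob's maximal inequality gives $M=p'\|e\|$.
\end{remark}

We shall start from the static system $y=Pu$ and replace each part $S_nu$ of the output by a filtered version, with filters that become faster as $n$ grows. Each filter is spread over many time scales, which makes a Hilbert state space possible. We need a standard estimate for lacunary exponentials.

\begin{lemma}\label{L:lac}
Let $1<q<\infty$ and $g_j(t)=2^{j/q}e^{-2^jt}$. There is a constant $c_q$ such that $\|\sum_ja_jg_j\|_{L^q(\R_+)}\le c_q\|a\|_{\ell^q}$ for all finitely supported sequences $a$.
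\end{lemma}
\begin{proof}
Splitting the sum at $2^jt=1$ gives $\sum_jg_j(t)\le ct^{-1/q}$. By H\"older's inequality,
\[
\Big|\sum_ja_jg_j(t)\Big|^q\le c^{q-1}t^{-1/q'}\sum_j|a_j|^qg_j(t).
\]
The integral $\int_0^\infty t^{-1/q'}g_j(t)\,dt$ is finite and independent of $j$.
\end{proof}

Partition $\N$ into the blocks $J_n:=\{2^n-1,\dots,2^{n+1}-2\}$ of length $2^n$, and set
\[
\theta_n(\mu):=2^{-n}\sum_{j\in J_n}\frac{\mu}{\mu+2^j},\qquad \mu>0.
\]
Each $\theta_n$ increases from $0$ to $1$. Since $\min J_n\ge n$, we have $\theta_n(\mu)\le2^{-n}\mu$.

\begin{proposition}\label{P:real}
Assume {\rm(H1)} and {\rm(H2)}. There is a diagonal system on $(\ell^2,U,Y)$ with
\begin{equation}\label{eq:real}
(Bv)_j=2^{-n/2}2^{j/p'}\xi_n(v)\quad(j\in J_n),\qquad \bH(\mu)=P-\sum_{n=1}^\infty\theta_n(\mu)S_n.
\end{equation}
Every representation $(\Gamma,D)$ of this system satisfies
\begin{equation}\label{eq:forced}
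Dv=Pv-\sum_nS_nv\qquad\text{whenever $\xi_n(v)=0$ for all large $n$.}
\end{equation}
\end{proposition}
\begin{proof}
Let $(\mathbf e_j)$ be the unit vectors of $\ell^2$ and define bounded positive operators
\[
B^{(n)}v:=2^{-n/2}\xi_n(v)\sum_{j\in J_n}2^{j/p'}\mathbf e_j,\qquad
C^{(n)}x:=2^{-n/2}\Big(\sum_{j\in J_n}2^{j/p}x_j\Big)y_n .
\]
Let $\Sigma^m$ be the system with generator $A$, control operator $\sum_{n\le m}B^{(n)}$, observation operator $\sum_{n\le m}C^{(n)}$ and feedthrough operator $D^m:=P-\sum_{n\le m}S_n$. It is $L^p$-well-posed, and it is positive by (H1). With
\[
\varepsilon_j(t):=2^je^{-2^jt}\one_{[0,\infty)}(t),\qquad k_n:=2^{-n}\sum_{j\in J_n}\varepsilon_j,
\]
its input-output map on $\R_+$ is
\begin{equation}\label{eq:Fm}
\F^mu=D^mu+\sum_{n=1}^m\big(k_n*\xi_n(u)\big)y_n .
\end{equation}
We show that $\Sigma^m$ converges as $m\to\infty$.

\emph{Step 1: the input and output maps.} Let $\eta:=\min\{1/p,1/p'\}$. By Lemma \ref{L:lac} with $q=p$, and by comparing the $\ell^p$ and $\ell^2$ norms on $J_n$,
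\[
\|C^{(n)}T(\cdot)x\|_{L^p(\R_+;Y)}\le c_p2^{-n/2}2^{n(1/p-1/2)_+}\|x\|_{\ell^2}\le c_p2^{-\eta n}\|x\|_{\ell^2}.
\]
By the dual form of Lemma \ref{L:lac} with $q=p'$, the vector $\int_0^\tau T(s)B^{(n)}u(\tau-s)\,ds$ has $\ell^p$-norm at most $c_{p'}2^{-n/2}\|u\|_p$. It is supported in $J_n$, so its $\ell^2$-norm is at most
\[
c_{p'}2^{-n/2}2^{n(1/2-1/p)_+}\|u\|_p\le c_{p'}2^{-\eta n}\|u\|_p.
\]
Thus the maps $\Phi^m_\tau$ and $\Psi^m_\tau$ of $\Sigma^m$ converge in operator norm, uniformly in $\tau$, to limits $\Phi_\tau$ and $\Psi_\tau$. For fixed $m$ their norms tend to $0$ with $\tau$, so the same holds for the limits.

\emph{Step 2: a uniform bound for $\F^m$.} Let $\varphi_j(t):=2^j(1-2^j|t|)_+$. We have $\varphi_{-l}\ge2^{-l-1}$ on $[0,2^{l-1}]$. Put $a_1=4$ and $a_l=2^{l+1}e^{-2^{l-2}}$ for $l\ge2$. Then $(a_l)$ is summable and $\varepsilon_0\le\sum_la_l\varphi_{-l}$. By scaling,
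\begin{equation}\label{eq:fejer}
\varepsilon_j\le\sum_{l\ge1}a_l\varphi_{j-l}.
\end{equation}
Let $\mathcal S_b$ denote translation by $b$. If $L$ is a positive integer multiple of $2^{-j}$, then
\[
\varphi_j*f=\frac1L\int_0^L\mathcal S_b\E_j\mathcal S_{-b}f\,db.
\]
Indeed, two points $s,t$ lie in the same cell of the shifted grid for a fraction $(1-2^j|t-s|)_+$ of the shifts. Given $j_1<\dots<j_m$ and $l$, the number $L=2^{l-j_1}$ works for all the indices $j_n-l$. Hence (H2) and \eqref{eq:fejer} give
\[
\Big\|\sum_{n=1}^m\big(\varepsilon_{j_n}*\xi_n(u)\big)y_n\Big\|_p\le M\sum_la_l\,\|u\|_p,\qquad u\ge0.
\]
The sum in \eqref{eq:Fm} is the average of these sums over $(j_1,\dots,j_m)\in J_1\times\dots\times J_m$. Since $0\le D^m\le P$ and $\F^m$ is positive, we obtain $\|\F^m\|\le\|P\|+M\sum_la_l$.

\emph{Step 3: the limit.} The kernel $k_n$ is a probability density with mean at most $2^{-n}$. For $u\in C_c^1((0,\infty);U)$ it follows that
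\[
\|\F^nu-\F^{n-1}u\|_p=\|S_n(k_n*u-u)\|_p\le2^{-n}\|u'\|_p .
\]
Together with Step 2, this shows that $\F^m$ converges strongly on $L^p(\R_+;U)$. Positivity and the identities that define a well-posed system pass to the limit, so we obtain a diagonal system.

For $j\in J_n$ and $m\ge n$, the $j$th coordinates of $\Phi_\tau u$ and $\Phi_\tau^mu$ agree. This gives the formula for $B$. The transfer function of $\Sigma^m$ is $P-\sum_{n\le m}\theta_n(\mu)S_n$. Taking Laplace transforms of the responses to $e^{-t}v$ gives the formula for $\bH$. Finally, if $\xi_n(v)=0$ for all large $n$, then $Bv\in\ell^2$ and $\bH(\mu)v\to Pv-\sum_nS_nv$. So \eqref{eq:forced} follows from Lemma \ref{L:ext}.
\end{proof}

\section{Regularity and compatibility of positive systems}\label{S4}
If the norm of $Y$ is not order continuous, then (F1) provides $e\in Y_+$ and a disjoint sequence $(y_n)$ with
\begin{equation}\label{eq:disj}
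0\le y_n\le e,\qquad \|e\|=1,\qquad \inf_n\|y_n\|>0.
\end{equation}
By disjointness, $y_1+\dots+y_m\le e$ for all $m$, and $(y_n)$ is equivalent to the unit vector basis of $c_0$.

\begin{theorem}\label{T:reg}
Let $1<p<\infty$ and let $Y$ be a Banach lattice. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $Y$ has order continuous norm.
\item[(ii)] Every positive $L^p$-well-posed system with output space $Y$ is regular.
\item[(iii)] Every diagonal system on $(\ell^2,\R,Y)$ that has a positive representation with $D=0$ is weakly regular.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{P:suff}, only (iii)$\Rightarrow$(i) needs proof. Suppose that (i) fails and take $e,(y_n)$ as in \eqref{eq:disj}. Let $U=\R$, $\xi_n(v)=v$ and $Pv=ve$. Then (H1) holds, and (H2) follows from Remark \ref{R:Doob}. Consider the system of Proposition \ref{P:real}.

Given $\mu$, choose $n$ with $\theta_n(\mu)\le1/4$, and then $\lambda>\mu$ with $\theta_n(\lambda)\ge3/4$. By \eqref{eq:real},
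\[
\bH(\mu)1-\bH(\lambda)1\ge\tfrac12y_n.
\]
So $\bH(\mu)1$ does not converge in norm. It does not converge weakly either, since by Dini's theorem a weakly convergent monotone sequence converges in norm, as in \cite[Theorem 4.1]{EG}.

By \eqref{eq:real} we have $B1\notin\ell^2$. Thus $U_0=\{0\}$, and there is a representation $(\Gamma,0)$. Let $z=x+B_\mu v\ge0$ with $x\in X_1$. If $v<0$, then $0\le B_\mu|v|\le x$. Since $X_1$ is an ideal in $\ell^2$, this gives $B_\mu1\in X_1$ and hence $B1\in\ell^2$, which is false. So $v\ge0$, and \eqref{eq:Gamma} gives $\Gamma z\ge0$. Hence (iii) fails.
\end{proof}

The \emph{difference} of two systems with the same input and output spaces is obtained by giving both the same input and subtracting their outputs.

\begin{corollary}\label{C:diff}
Let $1<p<\infty$. Weak regularity implies regularity for all differences of two positive $L^p$-well-posed systems with output space $Y$ if and only if $Y$ has order continuous norm.
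\end{corollary}
\begin{proof}
If the norm is order continuous, both systems are regular. Otherwise, take the system from the last proof and subtract the one built from $(y_{n+1})$ in place of $(y_n)$. The transfer function of the difference is
\[
-\theta_1(\mu)y_1+\sum_{n\ge2}\big(\theta_{n-1}(\mu)-\theta_n(\mu)\big)y_n.
\]
The coefficients in the sum are uniformly bounded and each tends to $0$ as $\mu\to\infty$. As $(y_n)$ is equivalent to the basis of $c_0$, the function converges weakly to $-y_1$. For $\mu=2^{\min J_n}$ we have $\theta_{n-1}(\mu)\ge2/3$ and $\theta_n(\mu)\le2^{1-n}$, so it does not converge in norm.
\end{proof}

Next we decide when all positive systems have the form used in \cite{EG}.

\begin{theorem}\label{T:pos}
Let $1<p<\infty$ and let $Y$ be a Banach lattice. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $Y$ is Dedekind $\sigma$-complete.
\item[(ii)] Every positive $L^p$-well-posed system with output space $Y$ has a positive representation.
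\item[(iii)] Every diagonal system with output space $Y$ has a positive representation.
\end{itemize}
\end{theorem}
\begin{proof}
Again only (iii)$\Rightarrow$(i) needs proof. If (i) fails, some sequence in an order interval $[0,e]$ with $\|e\|=1$ has no supremum in $Y$. It then has none in the ideal $Y_e$. Identify $Y_e$ with $C(\Omega)$ as in (F2), and choose $g\in C(\Omega)_+$ such that the closure of $O:=\{g>0\}$ is not open. Let
\[
U:=\{f\in C(\Omega): f\text{ is constant on }O\}.
\]
With the supremum norm, this is a Banach lattice. Let $P:U\to Y$ be the inclusion, let $\xi_n(f)$ be the value of $f$ on $O$, and put
\[
y_n:=(ng)\wedge e-((n-1)g)\wedge e.
\]
The sum $y_1+\dots+y_m=(mg)\wedge e$ lies in $[0,e]$ and vanishes off $O$. This gives (H1), and (H2) follows from Remark \ref{R:Doob}.

Suppose that the system of Proposition \ref{P:real} has a positive representation $(\Gamma,D)$. Since $\Gamma B_\mu e\ge0$,
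\[
0\le De\le\bH(\mu)e\le e-\sum_{n=1}^m\theta_n(\mu)y_n .
\]
Letting $\mu\to\infty$ gives $0\le De\le e-(mg)\wedge e$ for all $m$. So $De$ belongs to $C(\Omega)$ and vanishes on $O$, hence on $\overline O$.

For $\omega\notin\overline O$, choose $f\in C(\Omega)$ with $0\le f\le e$, $f(\omega)=1$ and $f=0$ on $O$. By \eqref{eq:forced}, $De\ge Df=f$, so $(De)(\omega)=1$. Thus the indicator function of $\Omega\setminus\overline O$ is continuous, which contradicts the choice of $g$.
\end{proof}

If $Y$ contains no copy of $\ell^\infty$, giving up the positivity of $\Gamma$ and $D$ does not help.

\begin{theorem}\label{T:dich}
Let $1<p<\infty$ and let $Y$ be a Banach lattice that contains no isomorphic copy of $\ell^\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $Y$ has order continuous norm.
\item[(ii)] Every positive $L^p$-well-posed system with output space $Y$ is compatible.
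\item[(iii)] Every diagonal system with output space $Y$ is compatible.
\end{itemize}
\end{theorem}
\begin{proof}
As regular systems are compatible, it suffices to prove (iii)$\Rightarrow$(i). Suppose that (i) fails and take $e,(y_n)$ as in \eqref{eq:disj}. Let $U=\ell^1(2^\N)$, with unit vectors $\delta_F$ indexed by the sets $F\subset\N$. Put
\[
\xi_n(v):=\sum_{F\ni n}v_F,\qquad Pv:=\Big(\sum_Fv_F\Big)e .
\]
Then (H1) holds, and (H2) follows from Remark \ref{R:Doob}. The operator $Q:U\to\ell^\infty$, $Qv:=(\xi_n(v))_n$, maps $\delta_F$ to $\one_F$. It is surjective, since binary expansion writes any sequence in $[0,1]^\N$ as $\sum_k2^{-k}\one_{F_k}$.

Suppose that the system of Proposition \ref{P:real} has a representation $(\Gamma,D)$. By \eqref{eq:forced}, $P-D$ vanishes on $\ker Q$. By the open mapping theorem, $P-D=LQ$ for some $L\in\calL(\ell^\infty,Y)$. Applying \eqref{eq:forced} to $\delta_{\{n\}}$ gives $L\one_{\{n\}}=y_n$. So $L$ is an isomorphism on $c_0$, which is impossible by (F3).
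\end{proof}

\begin{remark}
The restriction on $Y$ cannot be omitted, as $Y=\ell^\infty$ and Proposition \ref{P:suff}(ii) show. For the lattice $Y=c$ of convergent sequences, Proposition \ref{P:suff}(iii) shows that a counterexample must have a nonseparable input space.
\end{remark}

\section{Separable input spaces}\label{S5}
The next construction uses a sequence $(y_n)$ with unbounded partial sums, so Remark \ref{R:Doob} no longer applies. We replace Doob's inequality by a variational estimate. Its proof counts stopping times, as is customary for variational martingale inequalities (cf.\ \cite{PX}).

\begin{lemma}\label{L:var}
Let $j_1<\dots<j_m$ be integers, let $0\le f_0,\dots,f_{m-1}\in L^p(\R)$, and put $f:=\sum_kf_k$. For integers $0\le a<b\le m$ let $G_{a,b}:=\E_{j_b}(f_a+\dots+f_{b-1})$, and define pointwise
\[
V:=\max_{0\le n_0<n_1<\dots<n_d\le m}\Big(\sum_{i=1}^dG_{n_{i-1},n_i}^{\,p}\Big)^{1/p},
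\]
where $d$ is arbitrary. Then $\|V\|_p^p\le2^pp'\|f\|_p^p$.
\end{lemma}
\begin{proof}
For $\alpha>0$, let $N_\alpha(t)$ be the largest number of pairwise disjoint intervals $[a,b)$ with $G_{a,b}(t)>\alpha$. We first show that
\begin{equation}\label{eq:count}
\alpha\int N_\alpha\le\int f .
\end{equation}
Put $\sigma_0=0$ and
\[
\sigma_i:=\min\{b:\ \sigma_{i-1}<b\le m,\ G_{\sigma_{i-1},b}>\alpha\},\qquad\min\emptyset:=\infty.
\]
Suppose that $a_1<b_1\le a_2<b_2\le\dots$ and $G_{a_i,b_i}(t)>\alpha$ for each $i$. Since $G_{a,b}$ decreases in $a$, induction gives $\sigma_i(t)\le b_i$. Hence $N_\alpha\le\#\{i\ge1:\sigma_i<\infty\}$.

Because $j_1<\dots<j_m$, the set $I_{i,a,b}:=\{\sigma_{i-1}=a,\ \sigma_i=b\}$ is a union of dyadic intervals of length $2^{-j_b}$. Therefore
\[
\alpha|I_{i,a,b}|\le\int_{I_{i,a,b}}G_{a,b}=\int_{I_{i,a,b}}(f_a+\dots+f_{b-1}).
\]
At each point the intervals $[\sigma_{i-1},\sigma_i)$ are disjoint. Summing over $i$ and $0\le a<b\le m$ thus proves \eqref{eq:count}.

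Replacing each $f_k$ by $f_k\one_{\{f>\alpha/2\}}$ lowers each $G_{a,b}$ by at most $\alpha/2$. Applying \eqref{eq:count} to these functions at level $\alpha/2$, we get
\[
\int N_\alpha\le\frac2\alpha\int_{\{f>\alpha/2\}}f .
\]
Finally, $V^p\le\int_0^\infty p\alpha^{p-1}N_\alpha\,d\alpha$ pointwise, and so
\[
\int V^p\le2p\int_\R f(t)\int_0^{2f(t)}\alpha^{p-2}\,d\alpha\,dt=2^pp'\int f^p.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:sep}
Let $1<p<\infty$ and let $K$ be a compact metric space. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $K^{(r)}=\emptyset$ for some $r\in\N$.
\item[(ii)] Every positive $L^p$-well-posed system with separable input space and output space $C(K)$ is compatible.
\item[(iii)] Every diagonal system on $(\ell^2,\ell^1,C(K))$ is compatible.
\end{itemize}
In particular, there is a positive $L^p$-well-posed system on $(\ell^2,\ell^1,C[0,1])$ that is not compatible.
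\end{theorem}
\begin{proof}
By Proposition \ref{P:suff}, it suffices to construct an incompatible diagonal system on $(\ell^2,\ell^1,C(K))$ when all the sets $K^{(r)}$ are nonempty.

\emph{Step 1: a tree of bump functions.} Let $\mathcal T$ consist of the empty sequence and all sequences $s=(k_1,\dots,k_d)$ of positive integers with $1\le d\le k_1$. We write $|s|=d$ and $r(s)=k_1-d$, and put $|\emptyset|=0$. Call $s$ \emph{inner} if $s=\emptyset$ or $r(s)\ge1$. An inner $s$ has the children $sk\in\mathcal T$, $k\in\N$, obtained by appending $k$.

We choose points $\kappa_s\in K$, open neighbourhoods $O_s$ of $\kappa_s$, and functions $\chi_s\in C(K)$ with $\one_{O_s}\le\chi_s\le\one$, such that for every inner $s$:
\begin{itemize}
\item[(a)] the sets $\{\chi_{sk}\ne0\}$, $k\in\N$, are pairwise disjoint and contained in $O_s$;
\item[(b)] every neighbourhood of $\kappa_s$ contains $O_{sk}$ for all large $k$.
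\end{itemize}
We also require $\kappa_s\in K^{(r(s))}$ for $s\neq\emptyset$. Start with $O_\emptyset=K$, $\chi_\emptyset=\one$ and a point $\kappa_\emptyset\in\bigcap_rK^{(r)}$, which exists by compactness. Suppose that an inner $s$ has been treated. Then $\kappa_s$ is an accumulation point of $K^{(r(sk))}$ for each $k$. So we can choose $\kappa_{sk}\in K^{(r(sk))}$ at distance $\rho_k>0$ from $\kappa_s$, where $\rho_{k+1}<\rho_k/4$ and the ball of radius $2\rho_1$ about $\kappa_s$ lies in $O_s$. Let $O_{sk}$ be the open ball of radius $\rho_k/4$ about $\kappa_{sk}$, and let $\chi_{sk}$ vanish outside the concentric open ball of radius $\rho_k/2$. Then (a) and (b) hold.

By (a), for each $\kappa\in K$ the nodes $s$ with $\chi_s(\kappa)\ne0$ form a finite chain $\emptyset=s_0,s_1,\dots,s_d$, in which $s_i$ is a child of $s_{i-1}$. We call it the chain of $\kappa$.

\emph{Step 2: the system.} Listing the nodes by the sum of their entries gives a bijection $\nu:\mathcal T\to\N\cup\{0\}$ with $\nu(\emptyset)=0$ and $\nu(s)<\nu(sk)$. Let $\mathcal F$ be the countable family of nonempty finite subsets of $\mathcal T$, and put $\nu(F):=\max_{s\in F}\nu(s)$. Let $U=\ell^1(\mathcal F)$, with unit vectors $\delta_F$, and let $Pv:=(\sum_Fv_F)\one$. For $n=\nu(sk)$ define
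\[
y_n:=\frac{\chi_{sk}}{|s|+1},\qquad
\xi_n(v):=\begin{cases}\displaystyle\sum_{F\ni s,\ \nu(F)<n}v_F,& k\text{ odd},\\[1ex] 0,& k\text{ even}.\end{cases}
\]
Fix $\kappa\in K$ with chain $s_0,\dots,s_d$, and put $n_i:=\nu(s_i)$. Then $y_n(\kappa)=0$ unless $n=n_i$ for some $i\ge1$, and $y_{n_i}(\kappa)\le1/i$. Since $s_{i-1}\in F$ implies $\nu(F)\ge n_{i-1}$, we have
\begin{equation}\label{eq:key}
\xi_{n_i}(v)\le\sum_{n_{i-1}\le\nu(F)<n_i}v_F,\qquad v\in U_+.
\end{equation}
These ranges of summation are disjoint for different $i$, which proves (H1).

For (H2), let $j_1<\dots<j_m$ and $0\le u\in L^p(\R;U)$. Apply Lemma \ref{L:var} to $f_k:=\sum_{\nu(F)=k}u_F$, $0\le k<m$, whose sum is at most $\|u(\cdot)\|$. By \eqref{eq:key} and H\"older's inequality,
\[
0\le\sum_{n=1}^m\big(\E_{j_n}\xi_n(u)\big)y_n(\kappa)\le\sum_{i\ge1:\ n_i\le m}\frac1i\,G_{n_{i-1},n_i}\le\Big(\sum_{i\ge1}i^{-p'}\Big)^{1/p'}V .
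\]
The right-hand side does not depend on $\kappa$, so (H2) follows. Proposition \ref{P:real} now gives a diagonal system on $(\ell^2,U,C(K))$.

\emph{Step 3: there is no representation.} Suppose that $(\Gamma,D)$ is one. By (H1), the pointwise sum $Qv:=\sum_n\xi_n(v)y_n$ defines a bounded operator from $U$ into the space $\ell^\infty(K)$ of bounded functions. Put $L:=Q-P+D$. By \eqref{eq:forced}, $Lv=0$ whenever $\xi_n(v)=0$ for all large $n$.

For $F\in\mathcal F$ and $n>\nu(F)$, the definition of $\xi_n$ gives $\xi_n(\delta_F)=\sum_{s\in F}\xi_n(\delta_{\{s\}})$. With $g_s:=L\delta_{\{s\}}$, it follows that $\sum_{s\in F}g_s=L\delta_F$. So all these finite sums are bounded by $\|L\|$. Separating the positive and the negative terms at each point, we obtain
\begin{equation}\label{eq:abs}
\sum_{s\in\mathcal T}|g_s(\kappa)|\le2\|L\|,\qquad\kappa\in K.
\end{equation}
On the other hand, for inner $s$,
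\[
g_s=\frac1{|s|+1}\sum_{k\text{ odd}}\chi_{sk}+h_s,\qquad h_s:=(D-P)\delta_{\{s\}}\in C(K).
\]
By (a) and (b), the values of $g_s$ on $O_{sk}$ tend uniformly to $h_s(\kappa_s)+1/(|s|+1)$ along odd $k$, and to $h_s(\kappa_s)$ along even $k$. One of these limits has modulus at least $1/(2(|s|+1))$. Hence $s$ has a child $s^*$ such that
\[
|g_s|\ge\frac1{3(|s|+1)}\qquad\text{on }O_{s^*}.
\]
Given $N\ge2$, start from $s_1=(N)$ and put $s_{i+1}=s_i^*$ for $1\le i<N$. The sets $O_{s_i}$ decrease, so they all contain $\kappa:=\kappa_{s_N}$. Thus
\[
\sum_{i=1}^{N-1}|g_{s_i}(\kappa)|\ge\frac13\sum_{i=2}^N\frac1i .
\]
For large $N$ this contradicts \eqref{eq:abs}.
\end{proof}

\section{Application}\label{S6}
The failure of regularity in Theorem \ref{T:reg} also occurs for a classical equation. Consider a rod that is heated at its end and whose temperature profile is observed:
\[
(\Sigma_{\mathsf H})\quad
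\begin{cases}
\partial_tz(t,r)=\partial_r^2z(t,r),& t,r>0,\\
z(t,0)=u(t),\quad z(0,\cdot)=x,\\
y(t)=z(t,\cdot)|_{[0,1]}.
\end{cases}
\]
We take $X=L^p((0,\infty),r\,dr)$, $U=\R$ and $Y=C[0,1]$.

\begin{proposition}
For $1<p<\infty$, the system $(\Sigma_{\mathsf H})$ is positive and $L^p$-well-posed, and it has a positive representation with $D=0$. It is not weakly regular.
\end{proposition}
\begin{proof}
Let $\gamma_t(r)=(4\pi t)^{-1/2}e^{-r^2/4t}$, and define the nonnegative kernels
\[
q_t(r,\rho):=\gamma_t(r-\rho)-\gamma_t(r+\rho),\qquad h_r(t):=\frac rt\,\gamma_t(r).
\]
For $x,u\in C_c(0,\infty)$, the bounded solution is continuous on $[0,\infty)^2$ and is given by
\[
z(t,r)=\int_0^\infty q_t(r,\rho)x(\rho)\,d\rho+(h_r*u)(t)=:(T(t)x)(r)+(\Phi_tu)(r).
\]
By density, it suffices to prove the well-posedness estimates for such data. Direct integration over $(0,\infty)$ gives
\begin{gather*}
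\int q_t(r,\rho)\,d\rho\le1,\qquad \int q_t(r,\rho)\,r\,dr=\rho,\\
\int h_r(t)\,dt=1,\qquad\int h_r(t)\,r\,dr=1.
\end{gather*}
So $T(t)$ and $\Phi_t$ are contractions for the exponents $1$ and $\infty$, and by interpolation for $p$. The semigroup is strongly continuous at $x\in C_c(0,\infty)$ by dominated convergence, hence on all of $X$.

Next, $q_t(r,\rho)\le2\rho\|\gamma_t'\|_\infty\le c\rho/t$, so that $\|T(t)x\|_\infty\le ct^{-1}\|x\|_{L^1(r\,dr)}$. The sublinear map $x\mapsto\|T(\cdot)x\|_\infty$ is therefore of weak type $(1,1)$, and it is bounded on $L^\infty$. By the Marcinkiewicz theorem it is bounded from $X$ into $L^p(\R_+)$. This bounds $\Psi_\tau$.

Finally, $h_r(t)=r^{-2}h_1(t/r^2)$ and $h_1(t)\le c(1+t)^{-3/2}$. Thus $\sup_{r>0}|h_r*u|$ is at most a constant times the Hardy--Littlewood maximal function of $u$ \cite[Chapter III, \S2.2]{Stein}. This bounds $\F_\tau$. So the system is positive and $L^p$-well-posed.

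The Laplace transform of $h_r$ is $e^{-\sqrt\mu\,r}$. Hence $(B_\mu1)(r)=e^{-\sqrt\mu\,r}$, and $\bH(\mu)1$ is the restriction of this function to $[0,1]$. The operator $C$ is also restriction to $[0,1]$. So $\Gamma z=z|_{[0,1]}$ and $D=0$ form a positive representation. As $\mu\to\infty$, $\bH(\mu)1$ converges pointwise to the discontinuous function $\one_{\{0\}}$. It therefore has no weak limit in $C[0,1]$.
\end{proof}

\section{Conclusion}
For $1<p<\infty$, positivity forces regularity exactly when the output lattice has order continuous norm, and it forces a positive output equation exactly when that lattice is Dedekind $\sigma$-complete. For other output lattices a positive system may have no feedthrough operator at all, even when all three spaces are separable. We characterized automatic compatibility for output lattices without a copy of $\ell^\infty$, and, under the restriction to separable input spaces, for the lattices $C(K)$ with $K$ compact metric. We have not obtained such a characterization for arbitrary output lattices.

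\end{document}
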